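# A short proof of the finite KKT conditions for convex semi-infinite programs with second-order cone constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a continuously differentiable convex objective subject to affine second-order cone constraints that depend continuously on an index in a compact set. Under the generalized Slater constraint qualification, every optimum is known to satisfy KKT conditions involving finitely many constraints. We give a short proof, with at most $n$ constraints for $n$ variables, by minimizing one function of $n+1$ indices and multipliers. Besides the elementary self-duality of the cone, the proof uses only the Weierstrass theorem, differentiation, and the linear dependence of $n+1$ vectors in $\mathbb R^n$.

We also shorten the convergence proof of the regularized explicit exchange method. That result assumes the same qualification, the existence of an optimum, and that the feasibility tolerance is at most a constant times the regularization parameter, both tending to zero.

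## 1 Introduction

The subject of this paper is the semi-infinite second-order cone program (SISOCP)

$$
\begin{array}{ll}\text{Minimize} & f(x)\\ \text{subject to} & g(x,t):=A(t)^\top x-b(t)\in\mathcal K\quad(\forall t\in T).\end{array}\tag{1.1}
$$

Here $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable, $T\subseteq\mathbb R^l$ is nonempty and compact, and $A:T\to\mathbb R^{n\times m}$ and $b:T\to\mathbb R^m$ are continuous. The cone $\mathcal K=\mathcal K^{m_1}\times\cdots\times\mathcal K^{m_q}\subseteq\mathbb R^m$ is a product of second-order cones $\mathcal K^{s}:=\{(z_1,\tilde z)\in\mathbb R\times\mathbb R^{s-1}\mid z_1\ge\|\tilde z\|\}$. We assume that (1.1) has an optimum. Such problems arise in vector-valued Chebyshev approximation and in filter design.

The central result of [1], its Theorem 2.12, says that under a Slater condition an optimum satisfies KKT conditions with at most $n+1$ indices. Its proof first establishes an Abadie constraint qualification, then dualizes the linearized cone, and finally takes a limit of Carathéodory representations. The convergence theorem for the regularized exchange method [1, Theorem 5.2] is deduced from this result. Okuno, Hayashi and Fukushima [2] later treated general cones and local optima under Robinson's constraint qualification.

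The shortest earlier arguments known to us replace each conic constraint by the inequalities $y^\top g(x,t)\ge0$, where $y\in\mathcal K$ and $\|y\|=1$. They then use the theory of ordinary semi-infinite programs in one of two ways.

* Following John [3] (see also [4]), one proves that the convex hull of the active gradients is compact and applies a separation theorem. One then shows that the separating direction admits a step size valid for all indices. Slater's condition excludes a zero objective multiplier, and Carathéodory's theorem bounds the number of indices.
* Following Haar (see [5]), one proves that the cone generated by the constraint data is closed. One then applies the nonhomogeneous Farkas lemma, which rests on separation, and again counts indices by Carathéodory's theorem.

Our first purpose is to replace these chains by a single minimization. We minimize the complementarity gap plus half the squared stationarity residual over $n+1$ indices and multipliers. At some minimizer one multiplier vanishes, so its index can be moved anywhere in $T$. This shows that a *full* step along the residual is feasible, and optimality then forces the residual to be zero. The proof needs no separation theorem, Farkas lemma, closedness lemma, active set or step size estimate. In place of Carathéodory's theorem, it performs the elimination step from that theorem's proof once.

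The ingredients have precedents. Dax [6] proves Farkas' lemma by a least-squares argument. Up to sign, our function is the dual objective of the direction-finding subproblem in Pshenichnyi's linearization method [7], and it is close to Polak's optimality functions [8]. Freeing and replacing one member of a minimizing tuple is the device in Bárány's proof of the colorful Carathéodory theorem [9]. Haeser and Santos [10] recently obtained multipliers for nonlinear conic programs from the Weierstrass theorem, using penalization and projections onto the cone. Our argument has no penalty parameter, and it bounds the number of indices as well. The contribution is the proof; we claim no novelty for the statements.

Our second purpose is to prove [1, Theorem 5.2] without spectral factorization and without the KKT conditions of the infinite problem. The unregularized method of [1, Section 4] is not discussed.

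Section 2 treats the optimality conditions, Section 3 treats the algorithm, and Section 4 contains final remarks.

We write $S$ for the feasible set of (1.1) and $\|\cdot\|$ for the Euclidean norm. The notation $\mathcal K\ni y\perp z\in\mathcal K$ means $y,z\in\mathcal K$ and $y^\top z=0$. Each block of the vector $e\in\mathbb R^m$ equals $(1,0,\dots,0)^\top$.

## 2 Optimality conditions for SISOCP

Subsection 2.1 records two elementary facts, and Subsection 2.2 proves the main theorem. Subsection 2.3 derives two consequences, which are not used elsewhere.

### 2.1 Generalized Slater constraint qualification

**Proposition 2.1.** *A vector $z$ belongs to $\mathcal K$ if and only if $y^\top z\ge0$ for all $y\in\mathcal K$.*

*Proof.* It suffices to consider one block. If $y,z\in\mathcal K$, then $y^\top z\ge y_1z_1-\|\tilde y\|\|\tilde z\|\ge0$. For the converse, take $y=(\|\tilde z\|,-\tilde z)$ if $\tilde z\ne0$, and $y=(1,0)$ otherwise. □

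**Definition 2.2.** The *generalized Slater constraint qualification* (GSCQ) holds if there is an $x_0\in\mathbb R^n$ with $g(x_0,t)\in\operatorname{int}\mathcal K$ for all $t\in T$.

**Lemma 2.3.** *Under the GSCQ, there is a $\delta>0$ such that*

$$
y^\top g(x_0,t)\ge\delta\|y\|\qquad(\forall t\in T,\ \forall y\in\mathcal K).\tag{2.1}
$$

*Proof.* Let $t\in T$ and $y\in\mathcal K$ with $\|y\|=1$. For small $s>0$ we have $g(x_0,t)-sy\in\mathcal K$, and so $y^\top g(x_0,t)\ge s>0$. These pairs $(t,y)$ form a compact set, on which $y^\top g(x_0,t)$ therefore has a positive minimum $\delta$. □

The constant $\delta$ does not depend on $y$. This uniformity is also needed in [1], whose Lemma 2.11 is stated only for a fixed vector.

### 2.2 KKT conditions with at most $n$ indices

**Theorem 2.4.** *Suppose that the GSCQ holds, and let $x^*$ be an optimum of SISOCP (1.1). Then there are $t_1,\dots,t_n\in T$ and $y_1,\dots,y_n\in\mathbb R^m$ such that*

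$$
\nabla f(x^*)=\sum_{i=1}^nA(t_i)y_i,\qquad \mathcal K\ni y_i\perp g(x^*,t_i)\in\mathcal K\quad(i=1,\dots,n).\tag{2.2}
$$

*Proof.* Put $c:=\nabla f(x^*)$. Since $S$ is convex, $c^\top(x-x^*)\ge0$ for all $x\in S$. For $n+1$ pairs $(t_i,y_i)\in T\times\mathcal K$, define

$$
d:=\sum_{i=1}^{n+1}A(t_i)y_i-c,\qquad \sigma:=\sum_{i=1}^{n+1}y_i^\top g(x^*,t_i)\ge0,\qquad \Phi:=\tfrac12\|d\|^2+\sigma .
$$

Since $g$ is affine in $x$,

$$
\sum_{i=1}^{n+1}y_i^\top g(x^*+h,t_i)=\sigma+c^\top h+d^\top h\qquad(\forall h\in\mathbb R^n).\tag{2.3}
$$

(i) *$\Phi$ attains its minimum on $(T\times\mathcal K)^{n+1}$.* Take $h=x_0-x^*$ in (2.3). By (2.1) and $d^\top h\le\frac12\|d\|^2+\frac12\|h\|^2$,

$$
\delta\sum_{i=1}^{n+1}\|y_i\|\le\Phi+c^\top h+\tfrac12\|h\|^2 .
$$

Hence the continuous function $\Phi$ has compact sublevel sets.

(ii) *Some minimizer has $y_{n+1}=0$.* At a minimizer, the $n+1$ vectors $A(t_i)y_i\in\mathbb R^n$ satisfy a nontrivial relation $\sum_i\alpha_iA(t_i)y_i=0$. After relabeling and scaling, $\alpha_{n+1}=\max_i|\alpha_i|=1$. Replace each $y_i$ by $(1+s\alpha_i)y_i\in\mathcal K$, where $s\in[-1,1]$. This leaves $d$ unchanged, so $\Phi$ is affine in $s$. It is minimal at $s=0$ and hence constant. Take $s=-1$, and fix the resulting minimizer.

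(iii) *$x^*+d$ is feasible.* The gradient of $\Phi$ with respect to $y_i$ is

$$
A(t_i)^\top d+g(x^*,t_i)=g(x^*+d,t_i).
$$

At any minimizer, the derivative of $\Phi$ in the variable $y_i$ is nonnegative along every $y\in\mathcal K$ and along $-y_i$. By Proposition 2.1, this gives

$$
\mathcal K\ni y_i\perp g(x^*+d,t_i)\in\mathcal K\qquad(i=1,\dots,n+1).\tag{2.4}
$$

Since $y_{n+1}=0$, replacing $t_{n+1}$ by any $t\in T$ gives another minimizer with the same $d$. Thus (2.4) yields $g(x^*+d,t)\in\mathcal K$ for every $t\in T$. In particular, $c^\top d\ge0$.

(iv) *$d=0$.* By (2.4), the identity (2.3) with $h=d$ reads

$$
0=\sigma+c^\top d+\|d\|^2 .
$$

All three terms are nonnegative, so $d=0$. Together with $y_{n+1}=0$ and (2.4), this is (2.2). □

Theorem 2.4 contains [1, Theorem 2.12]. The number $n$ cannot be lowered, as the minimization of $x_1+\dots+x_n$ subject to $x_t\ge0$ $(t=1,\dots,n)$ shows.

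### 2.3 Abadie constraint qualification and nonlinear constraints

The Abadie qualification, which precedes the KKT conditions in [1, Theorem 2.7], now follows from them. Since $S$ is convex, its tangent cone at $\bar x\in S$ is the closed convex cone $T_S(\bar x)=\operatorname{cl}\,\mathbb R_+(S-\bar x)$. The linearized cone is

$$
C_S(\bar x):=\{w\in\mathbb R^n\mid A(t)^\top w\in\operatorname{cl}(\mathcal K-\mathbb R_+\,g(\bar x,t))\ \ (\forall t\in T)\}.
$$

**Corollary 2.5.** *Under the GSCQ, $C_S(\bar x)\subseteq T_S(\bar x)$ for every $\bar x\in S$.*

*Proof.* Let $w\in C_S(\bar x)$, let $u$ be the point of $T_S(\bar x)$ nearest to $w$, and put $c:=u-w$. Then $c^\top u=0$, and $c^\top z\ge0$ for all $z\in T_S(\bar x)$. Hence $\bar x$ minimizes $c^\top x$ over $S$, and Theorem 2.4 gives $c=\sum_iA(t_i)y_i$ with $\mathcal K\ni y_i\perp g(\bar x,t_i)$. These conditions and $w\in C_S(\bar x)$ imply $y_i^\top A(t_i)^\top w\ge0$. Therefore $0\le c^\top w=-\|c\|^2$, so $w=u\in T_S(\bar x)$. □

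The proof also covers general cones and Robinson's qualification. For a closed convex cone $C$, let $C^d:=\{y\mid y^\top z\ge0\ (\forall z\in C)\}$. The next result uses the standard identity $C^{dd}=C$ [11, Theorem 14.1].

**Corollary 2.6.** *Let $C\subseteq\mathbb R^m$ be a closed convex cone. Let $G:\mathbb R^n\times T\to\mathbb R^m$ and its Jacobian $D_xG$ be continuous. Let $x^*$ locally minimize a differentiable function $\varphi$ subject to $G(x,t)\in C$ for all $t\in T$. Put $L(h,t):=G(x^*,t)+D_xG(x^*,t)h$, and suppose that some $h_0$ satisfies $L(h_0,t)\in\operatorname{int}C$ for all $t\in T$. Then there are $t_1,\dots,t_n\in T$ and $y_1,\dots,y_n\in C^d$ with*

$$
\nabla\varphi(x^*)=\sum_{i=1}^nD_xG(x^*,t_i)^\top y_i,\qquad y_i^\top G(x^*,t_i)=0\quad(i=1,\dots,n).
$$

*Proof.* Lemma 2.3 and Theorem 2.4 hold with the same proofs for constraints in $C$ and multipliers in $C^d$, with $C^{dd}=C$ replacing Proposition 2.1. It therefore suffices to show that $h=0$ minimizes $\nabla\varphi(x^*)^\top h$ subject to $L(h,t)\in C$ for all $t\in T$.

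Suppose first that $L(h,T)\subseteq\operatorname{int}C$. As $s\downarrow0$, uniformly in $t$,

$$
G(x^*+sh,t)=(1-s)G(x^*,t)+s\,(L(h,t)+o(1)).
$$

Since $L(h,T)$ is compact, the right-hand side lies in $C$ for all $t$ when $s$ is small. Hence $\nabla\varphi(x^*)^\top h\ge0$. If only $L(h,T)\subseteq C$, apply this to $(1-\theta)h+\theta h_0$ and let $\theta\downarrow0$. □

## 3 Regularized explicit exchange method for SISOCP

### 3.1 Algorithm

Given $\varepsilon_k>0$ and a finite set $E\subseteq T$, put

$$
F_k(x):=f(x)+\tfrac12\varepsilon_k\|x\|^2,\qquad S(E):=\{x\mid g(x,t)\in\mathcal K\ (\forall t\in E)\}.
$$

Let $\mathrm P_k(E)$ be the problem of minimizing $F_k$ over $S(E)$. By strong convexity, it has a unique solution $v$. Under the GSCQ, there are multipliers $y_t$ with

$$
\nabla F_k(v)=\sum_{t\in E}A(t)y_t,\qquad \mathcal K\ni y_t\perp g(v,t)\in\mathcal K\quad(t\in E).\tag{3.1}
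$$

For nonempty $E$, this follows by applying Theorem 2.4 to $\mathrm P_k(E)$ and adding together the multipliers that share an index. For empty $E$, it just says $\nabla F_k(v)=0$.

The following is Algorithm 2 of [1], run without its stopping test.

**Algorithm 1**

**Step 0.** Fix positive sequences $\varepsilon_k\to0$ and $\gamma_k\to0$ with $\gamma_k=O(\varepsilon_k)$, and a finite set $E^0\subseteq T$. Put $k:=0$.

**Step 1.** Put $r:=0$ and $T_0:=E^k$, and let $v^0$ solve $\mathrm P_k(T_0)$.

* (a) If $g(v^r,t)+\gamma_ke\in\mathcal K$ for all $t\in T$, put $x^{k+1}:=v^r$ and $E^{k+1}:=T_r$, and go to Step 2. Otherwise pick an index $\tau_r\in T$ at which this inclusion fails.
* (b) Compute the solution $v^{r+1}$ of $\mathrm P_k(T_r\cup\{\tau_r\})$ and multipliers as in (3.1).
* (c) Let $T_{r+1}$ consist of the indices with nonzero multipliers. Increase $r$ by one and go to (a).

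**Step 2.** Increase $k$ by one and go to Step 1.

Deleting zero multipliers preserves (3.1). Hence, for every $r$, the conditions (3.1) hold with $v=v^r$ and $E=T_r$. For $x\in S(T_r)$ they give $\nabla F_k(v^r)^\top(x-v^r)=\sum_ty_t^\top g(x,t)\ge0$. Strong convexity then yields

$$
F_k(x)\ge F_k(v^r)+\tfrac12\varepsilon_k\|x-v^r\|^2\qquad(\forall x\in S(T_r)).\tag{3.2}
$$

### 3.2 Global convergence

We first show that each $x^{k+1}$ is defined. As in [1], the point is that every exchange moves the iterate by a definite amount. Here a ball contained in $\mathcal K$ replaces the spectral factorization.

**Proposition 3.1.** *Under the GSCQ, each execution of Step 1 ends after finitely many exchanges.*

*Proof.* In each block we have $\|\tilde w\|-w_1\le\sqrt2\|w\|$. Hence $\gamma_ke+w\in\mathcal K$ whenever $\|w\|\le\gamma_k/\sqrt2$. Choose $M>0$ with $\|A(t)^\top h\|\le M\|h\|$ for all $t$ and $h$. Since $g(v^{r+1},\tau_r)\in\mathcal K$ and

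$$
g(v^{r+1},\tau_r)+\bigl(\gamma_ke+A(\tau_r)^\top(v^r-v^{r+1})\bigr)=g(v^r,\tau_r)+\gamma_ke\notin\mathcal K,
$$

we must have $\|v^{r+1}-v^r\|>\gamma_k/(\sqrt2M)$. By (3.2) with $x=v^{r+1}$, each exchange raises $F_k(v^r)$ by at least $\varepsilon_k\gamma_k^2/(4M^2)$. By (3.2) with $x=x_0$, we always have $F_k(v^r)\le F_k(x_0)$. □

The next proof restores feasibility by averaging with the Slater point. This is a standard device in the theory of error bounds; see [12].

**Theorem 3.2.** *Suppose that the GSCQ holds and that (1.1) has an optimum. Then the sequence $\{x^k\}$ of Algorithm 1 is bounded, and each of its accumulation points is an optimum of (1.1).*

*Proof.* Let $\bar x$ be an optimum. Since $\bar x\in S(T_r)$, inequality (3.2) gives

$$
f(x^{k+1})+\tfrac12\varepsilon_k\|x^{k+1}\|^2\le f(\bar x)+\tfrac12\varepsilon_k\|\bar x\|^2.\tag{3.3}
$$

Put $\eta:=\delta/\|e\|$. By (2.1) and Proposition 2.1, $g(x_0,t)-\eta e\in\mathcal K$ for all $t\in T$. The point $z:=(\eta x^{k+1}+\gamma_kx_0)/(\eta+\gamma_k)$ is therefore feasible, because

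$$
(\eta+\gamma_k)\,g(z,t)=\eta\bigl(g(x^{k+1},t)+\gamma_ke\bigr)+\gamma_k\bigl(g(x_0,t)-\eta e\bigr)\in\mathcal K .
$$

From $f(\bar x)\le f(z)$ and the convexity of $f$, we obtain

$$
f(\bar x)-f(x^{k+1})\le\kappa\gamma_k,\qquad\text{where }\kappa:=\bigl(f(x_0)-f(\bar x)\bigr)/\eta .
$$

Inserting this in (3.3) gives

$$
\|x^{k+1}\|^2\le\|\bar x\|^2+2\kappa\,\gamma_k/\varepsilon_k ,
$$

so $\{x^k\}$ is bounded.

Let $x^*$ be an accumulation point. Passing to the limit in $g(x^{k+1},t)+\gamma_ke\in\mathcal K$ shows that $x^*\in S$. Passing to the limit in (3.3) shows that $f(x^*)\le f(\bar x)$. □

## 4 Concluding remarks

Under the GSCQ, we obtained the KKT conditions with at most $n$ indices from one minimization over $n+1$ index–multiplier pairs. The qualification is used only to show that this minimum is attained. The spare pair both tests all the constraints and gives the bound on the number of indices.

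In the convergence proof, multipliers are needed only for the finite subproblems that define the algorithm. The boundedness of the iterates comes directly from the Slater point.
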